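# HOW MANY FACTORS DOES A MULTIVARIATE GAUSSIAN INTEGRAL NEED?

Claude

*Autonomous unpublished manuscript*

## Abstract

Replacing a correlation matrix by a $K$-factor matrix turns an $N$-dimensional Gaussian integral into a $K$-dimensional one. We determine the absolute error of this replacement for the worst correlation matrix, when the loadings are chosen optimally and must serve for all upper limits at once. For large $N$ and $K\le N^{1/250}$, the error is $\min\{1,(\log^3N/K)^{1/2}\}$, up to constant factors. The main new result is the lower bound, which holds for every choice of loadings. For Student-t integrals with a fixed number $\nu\ge1$ of degrees of freedom, in the same range, the error has the smaller order $\min\{1,(\log N/K)^{1/2}\}$.

## 1. Introduction

Factor models are a standard way of making multivariate integrals tractable in statistics and in credit risk. Conditionally on the factors the variables are independent, so only the factors need to be integrated numerically [i]. Dash [ii] takes such a model as the starting point of a perturbation expansion for Gaussian and Student-t integrals. He notes that more factors give a better starting point at a higher cost, and that $N$ factors give back the original problem. He suggests obtaining the loadings from principal components. Teimouri [iii] uses the factor integral directly, and picks the number of factors from the pattern of the eigenvalues.

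In this paper we ask how many factors the starting point must have in order to be within $\eta$ of the integral. For small $\eta$, down to a small negative power of $N$, the worst-case answer has order $\log^3N/\eta^2$ for Gaussian integrals. It has order $\log N/\eta^2$ for Student-t integrals with fixed degrees of freedom.

Random projection matches the *entries* of a correlation matrix to within $\eta$ using $O(\log N/\eta^2)$ factors [iv, v]. Larsen and Nelson [vi] and Alon and Klartag [vii] proved that this order is optimal. Applied to bivariate marginals, their results give the best earlier lower bound that we know for our question. We gain two further powers of $\log N$, so matching a Gaussian integral is strictly harder than matching its correlations.

For upper bounds, the relevant tool is Nazarov's normal-cone argument [viii], extended to second derivatives by Fang, Koike, Liu and Zhao [ix]. Gaussian comparison inequalities without eigenvalue conditions were recently given by Lopes and Masini [x] and in [xi, Prop. 5]. Our Gaussian upper bound follows quickly from inequalities of this type, and we claim no novelty for it. The dimension-free Student-t version appears to be new. The rate $(\log^3N/K)^{1/2}$ also occurs in the central limit theorem for sums of $K$ vectors [xii]. The lower bounds there concern one prescribed approximation, whereas ours must exclude every $K$-factor matrix.

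Sects. 2 and 3 state the results. Sect. 4 bounds the correlation sensitivity, and Sect. 5 chooses the loadings. Sect. 6 shows how Gaussian integrals detect very small errors in the correlations. Sect. 7 builds a hard correlation matrix. Sects. 8 and 9 prove the two lower bounds. Sect. 10 has a flow chart and the limits of the results.

## 2. Factor Approximation of Multivariate Gaussian Integrals

Let $X$ be a centered Gaussian vector with unit variances and correlation matrix $\rho$. Write

$$I_N[b;\rho]=\mathbb P(X_1\le b_1,\dots,X_N\le b_N). \tag{2.1}$$

Limits $b_i=+\infty$ are allowed. A *$K$-factor matrix* $\rho_f$ has unit diagonal and entries

$$\rho_{f\,ij}=c_i\cdot c_j\quad(i\ne j),\qquad c_i\in\mathbb R^K,\quad |c_i|\le1. \tag{2.2}$$

It is the correlation matrix of $X_i=c_i\cdot\varsigma+s_iZ_i$, where $s_i=\sqrt{1-|c_i|^2}$ and all components of $\varsigma$ and $Z$ are independent standard normals. Let $\mathfrak N$ and $\varphi$ be the normal distribution function and density. When all $s_i>0$,

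$$I_N[b;\rho_f]=\mathbb E\prod_{i=1}^N\mathfrak N\!\left(\frac{b_i-c_i\cdot\varsigma}{s_i}\right). \tag{2.3}$$

Define

$$D(\rho,\rho_f)=\sup_b\big|I_N[b;\rho]-I_N[b;\rho_f]\big|,\qquad \mathrm{Err}(N,K)=\sup_\rho\,\inf_{\rho_f}D(\rho,\rho_f). \tag{2.4}$$

Here $\rho$ runs over positive-definite correlation matrices and $\rho_f$ over $K$-factor matrices. Throughout, $C$ and $\kappa$ denote large and small positive absolute constants, which may change from line to line.

**Theorem 1.** *For all sufficiently large $N$ and $1\le K\le N^{1/250}$,*

$$\kappa\min\Big\{1,\sqrt{\tfrac{\log^3N}{K}}\Big\}\le \mathrm{Err}(N,K)\le C\min\Big\{1,\sqrt{\tfrac{\log^3N}{K}}\Big\}. \tag{2.5}$$

*The upper bound holds for all $N\ge3$ and $K\ge1$.*

The zeroth-order term in [ii] is (2.3) times a constant $J$. The lower bound applies to it too. If that term is uniformly within $\eta$ of the integral, taking all $b_i=+\infty$ gives $|J-1|\le\eta$, and hence $D\le2\eta$.

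We note that $I_N[b;\rho]$ is continuous in $\rho$, uniformly in $b$, including at singular matrices. This follows by coupling the vectors as $\rho^{1/2}g$, with $g$ standard normal, since the marginal densities are bounded.

## 3. Factor Approximation of Multivariate Student-t Integrals

Let $y$ have the chi distribution with $\nu$ degrees of freedom. The Student-t integral is

$$I_N^{(St)}[b;\rho;\nu]=\mathbb E\,I_N\big[yb/\sqrt\nu;\rho\big]. \tag{3.1}$$

Define $D_\nu$ and $\mathrm{Err}_\nu$ as in (2.4), using this integral. Clearly $D_\nu\le D$.

**Theorem 2.** *For $\nu\ge1$, all sufficiently large $N$ and $1\le K\le N^{1/250}$,*

$$\kappa\min\Big\{1,\sqrt{\tfrac{\log N}{K}}\Big\}\le \mathrm{Err}_\nu(N,K)\le C\min\{\nu,\log N\}\sqrt{\tfrac{\log N}{K}}. \tag{3.2}$$

*The upper bound holds for all $N\ge3$ and $K\ge1$.*

Since the error never exceeds 1, this determines its order for each fixed $\nu$.

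## 4. Correlation Sensitivity

Plackett's identity [xiii] states that $\partial I_N/\partial\rho_{ij}=\partial^2I_N/\partial b_i\partial b_j\ge0$ for $i\neq j$. For either kind of integral, define the total sensitivity

$$S=\sum_{i<j}(1-\rho_{ij}^2)\frac{\partial I}{\partial\rho_{ij}}. \tag{4.1}$$

**Lemma 1.** *Let $N\ge3$ and let $\rho$ be positive definite. Then $S\le C\log N$ for the Gaussian integral, and $S\le C\min\{\nu,\log N\}$ for the Student-t integral with $\nu\ge1$.*

*Proof.* We may take $b$ finite. Consider a polyhedron with linearly independent outer normals $n_i$. Let $F_{ij}$ be the face on which constraints $i$ and $j$ are tight, and let $\theta_{ij}$ be the angle between $n_i$ and $n_j$. The wedges

$$F_{ij}+\{sn_i+tn_j:\ s,t>0\} \tag{4.2}$$

are disjoint. Indeed, a point of a wedge determines its nearest point in the polyhedron, and hence its normal vector and the pair $\{i,j\}$. For a density $f$, write $f(F)$ for its surface integral over $F$.

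*Gaussian case.* Write $X_i=v_i\cdot g$ with $g$ standard normal in $\mathbb R^N$, and let $f$ be the density of $g$. With $n_i=v_i$, the $(i,j)$ term of $S$ equals $f(F_{ij})\sin\theta_{ij}$.

Put $B=2\sqrt{\log N}$. If $\max(b_i,b_j)>B$, the bivariate density bounds this term by $e^{-B^2/2}=N^{-2}$. Otherwise, for $x\in F_{ij}$ and $0<s,t<1/B$, we have $f(x+sv_i+tv_j)\ge e^{-4}f(x)$. The wedge then has mass at least $e^{-4}B^{-2}f(F_{ij})\sin\theta_{ij}$. Summing gives $S\le1+e^4B^2$. By (3.1), the same bound holds for the Student-t integral.

*Student-t case.* Put $\beta=b/\sqrt\nu$ and $n_i=(v_i,-\beta_i)$. The integral is the mass of the cone $\{x=(g,y): n_i\cdot x\le0\text{ for all }i\}$ under the density

$$f(x)=A\,y^{\nu-1}1_{y>0}\,e^{-|x|^2/2},$$

where $A$ is a normalizing constant. Plackett's identity at fixed $y$ gives $\partial I/\partial\rho_{ij}=f(F_{ij})/|n_i\wedge n_j|$. Also

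$$|n_i\wedge n_j|^2=1-\rho_{ij}^2+|\beta_iv_j-\beta_jv_i|^2\ge(1-\rho_{ij}^2)\big(1+\max(\beta_i^2,\beta_j^2)\big)\ge(1-\rho_{ij}^2)|n_i||n_j|.$$

So the $(i,j)$ term of $S$ is at most $f(F_{ij})\sin\theta_{ij}$.

Put $r=\nu^{-1/2}$ and $\tilde f(x)=A(r+|y|)^{\nu-1}e^{-|x|^2/2}$. Substituting $r+|y|$ for $y$ shows that $\tilde f$ has total mass at most

$$2\,\mathbb Ee^{ry}\le2e\,\mathbb Ee^{y^2/4\nu}=2e(1-1/2\nu)^{-\nu/2}\le C.$$

Let $z=sn_i/|n_i|+tn_j/|n_j|$ with $0<s,t<r/2$. Then $|z|\le r\le1$ and $z$ is orthogonal to every $x\in F_{ij}$, so $\tilde f(x+z)\ge e^{-1/2}f(x)$. The wedge therefore has $\tilde f$-mass at least $\kappa r^2f(F_{ij})\sin\theta_{ij}$. Summing gives $S\le C\nu$. ∎

## 5. Choice of the Loadings

Principal components can need $N/2$ factors. Take $N/2$ independent pairs, with distinct correlations in $[\frac12,1)$. If $K<N/2$, the first $K$ components vanish on some pair. Its rows cannot be renormalized. If they are left at zero, the error is at least $\arcsin(\frac12)/2\pi=\frac1{12}$.

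We keep the row normalization of [ii, Sect. 9], but use random directions. Write $\rho_{ij}=v_i\cdot v_j$. Let $G$ be a $K\times N$ matrix of independent normals of variance $1/K$, and set

$$c_i=Gv_i/|Gv_i|. \tag{5.1}$$

The singular values of a standard Gaussian $K\times2$ matrix are within $\sqrt2+t$ of $\sqrt K$, except with probability $2e^{-t^2/2}$ [xiv]. Put $\epsilon=C\sqrt{\log N/K}$. We may assume that $\epsilon\le\frac14$, since otherwise both upper bounds are trivial. With probability at least $\frac12$, the singular values of $G$ on every plane $\mathrm{span}(v_i,v_j)$ lie in $[1-\epsilon,1+\epsilon]$.

Such a map changes every angle in the plane by a factor $1+O(\epsilon)$. Apply this to the angle $\theta$ between $v_i$ and $v_j$, and also to $\pi-\theta$. The new angle $\theta'$ satisfies $|\theta'-\theta|\le C\epsilon\sin\theta$, and the sine is comparable to $\sin\theta$ between $\theta$ and $\theta'$. Hence

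$$|\rho_{f\,ij}-\rho_{ij}|\le C\epsilon\min\{1-\rho_{ij}^2,\ 1-\rho_{f\,ij}^2\}. \tag{5.2}$$

Along the segment from $\rho$ to $\rho_f$, the quantity $1-\rho_{ij}^2$ stays above this minimum, by concavity. So the derivative of the integral along the segment is at most $C\epsilon S$ in absolute value. Lemma 1 now gives both upper bounds. If $s_i>0$ is wanted, shrink the $c_i$ slightly and use continuity.

## 6. Details of the Correlation Tests

The lower bound rests on the fact that Gaussian integrals detect a *systematic* correlation error of size $\eta/\log N$. In this section $\rho$ and $\rho'$ are correlation matrices, possibly singular, with $D(\rho,\rho')\le\eta$. Primes denote probabilities under $\rho'$. We assume

$$M\text{ is large},\qquad M^{-1/2}\le\eta\le\eta_0, \tag{6.1}$$

where $\eta_0$ is a small absolute constant.

A *mixture* is an average of indicators $1\{X\le b\}$ over random $b$. Its expectations under $\rho$ and $\rho'$ differ by at most $\eta$.

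### *Rare events*

Many independent copies turn absolute accuracy into relative accuracy.

**Lemma 2.** *For $\alpha\le M$, let $A_\alpha$ and $B_\alpha$ be events of the form $\{\max_{i\in J}X_i>x\}$, with $\mathbb P'(A_\alpha)=\mathbb P(A_\alpha)$. Suppose that under $\rho$ the pairs of indicators are independent and identically distributed. If $\mathbb P(A_1\cup B_1)\le p$ and $Mp\ge1/\eta$, then*

$$\Big|\frac1M\sum_\alpha\mathbb P'(A_\alpha\cap B_\alpha)-\mathbb P(A_1\cap B_1)\Big|\le C\eta p. \tag{6.2}$$

*Proof.* Let $T_1,T_2,T_3$ count the occurrences of $A_\alpha$, $B_\alpha$ and $A_\alpha\cup B_\alpha$, each divided by $Mp$. Under $\rho$, each $T_j$ has mean $t_j\le1$ and variance at most $\eta$.

For $\lambda>0$, the variable $e^{-\lambda T_j}$ is a mixture. To see this, retain each $\alpha$ independently with probability $1-e^{-\lambda/Mp}$, and ask that no retained event occur.

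Put $V_j=1-e^{t_j-T_j}$. Taylor's formula gives $|\mathbb EV_j|+\mathbb EV_j^2\le C\eta$. Both $V_j$ and $V_j^2$ are combinations of $1$, $e^{-T_j}$ and $e^{-2T_j}$ with bounded coefficients. So the same bound holds under $\rho'$.

Let $U=\sum_j a_jT_j$ be either $T_1+T_2-T_3$ or $T_3-T_2$. In both cases $U\ge0$ and $\mathbb EU\le1$. Pointwise,

$$U\ge\mathbb EU+\sum_ja_jV_j-C\sum_jV_j^2.$$

If all $|V_j|\le\frac12$, this follows from $T_j-t_j=-\log(1-V_j)$. Otherwise the right side is negative for large $C$, because $|V_j|\le e$.

Thus $\mathbb E'U\ge\mathbb EU-C\eta$ for both choices of $U$. They add up to $T_1$, which has the same mean under both laws. This proves (6.2). ∎

### *Stars*

Suppose that under $\rho$ the variables include

$$Y_\alpha,\qquad X_{\alpha\mu}=rY_\alpha+\sigma Z_{\alpha\mu}\qquad(\alpha,\mu\le M), \tag{6.3}$$

where $\sigma=\sqrt{1-r^2}$ and all the $Y$'s and $Z$'s are independent standard normals. We call these $M$ *stars*, with centers $Y_\alpha$ and leaves $X_{\alpha\mu}$. Let $r'_{\alpha\mu}$ be the correlation of $Y_\alpha$ and $X_{\alpha\mu}$ under $\rho'$. Define $\ell$ by $1-\mathfrak N(\ell)=1/M$, so that $\log M\le\ell^2\le2\log M$.

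**Lemma 3.** *Suppose either (a) $r=1/\sqrt2$ and $y=\ell/10$, or (b) $|r|\le1/\ell$ and $y=1$. Put $\gamma=C_1\eta/(\ell y)$, where $C_1$ is a large absolute constant. Then the $r'_{\alpha\mu}$ cannot all be at most $r-\gamma$, and cannot all be at least $r+\gamma$.*

The idea is to measure the regression slope of $W_\alpha=\max_\mu X_{\alpha\mu}$ on $Y_\alpha$. The noise has size $1/\ell$, and we compare values of $Y_\alpha$ that are $y$ apart.

*Proof.* Put $G(x)=\mathbb P(\sigma\max_\mu Z_{1\mu}>x)$. We use two elementary facts:

$$\mathbb P\big(\max_\mu Z_{1\mu}>\ell+t\big)\le e^{-\ell t}\quad(t\in\mathbb R),\qquad -G'(x)\ge\kappa\ell\quad(|x-\sigma\ell|\le12/\ell). \tag{6.4}$$

The first follows from the union bound. The second follows from the density $M\varphi\,\mathfrak N^{M-1}$ of the maximum.

Let $z\in\{y,2y\}$, $|\tau|\le1/\ell$ and $x=\sigma\ell+rz+\tau$. We claim that

$$\mathbb P(Y_1>z)+\mathbb P(W_1>x)\le p:=C\varphi(z)/y.$$

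In case (b) this is trivial. In case (a), the first bound in (6.4) gives

$$\mathbb P(W_1>x)\le1-\mathfrak N(z)+C\int_0^\infty\varphi(z-t)e^{-\ell t}\,dt\le\frac{\varphi(z)}z+\frac{C\varphi(z)}{\ell-z},$$

which proves the claim. Since $\varphi(z)\ge\kappa M^{-1/25}$, we also have $Mp\ge1/\eta$.

Put $H(x,s)=M^{-1}\sum_\alpha\mathbb P'(W_\alpha>x\mid Y_\alpha=s)$. Apply Lemma 2 to the events $\{Y_\alpha>z+t\}$ and $\{W_\alpha>x\}$. For $0\le t\le1/y$ it gives

$$\Big|\int_{z+t}^\infty\big[H(x,s)-G(x-rs)\big]\varphi(s)\,ds\Big|\le C\eta\,\varphi(z)/y.$$

On $[z,z+1/y]$ the function $1/\varphi$ is increasing and at most $C/\varphi(z)$. Integration by parts therefore yields

$$y\int_0^{1/y}H(\sigma\ell+rz+\tau,\ z+t)\,dt=y\int_0^{1/y}G(\sigma\ell+\tau-rt)\,dt+O(\eta). \tag{6.5}$$

Suppose now that all $r'_{\alpha\mu}\le r-\gamma$. Under $\rho'$, the residuals $X_{\alpha\mu}-r'_{\alpha\mu}Y_\alpha$ are jointly independent of $Y_\alpha$. Raising $Y_\alpha$ by $y$ with the residuals fixed raises $W_\alpha$ by at most $(r-\gamma)y$. Hence

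$$H\big(x+(r-\gamma)y,\ s+y\big)\le H(x,s).$$

Use (6.5) with $(z,\tau)=(y,0)$ and with $(z,\tau)=(2y,-\gamma y)$. The latter is allowed if $\eta_0\le1/C_1$. We obtain

$$y\int_0^{1/y}\big[G(\sigma\ell-\gamma y-rt)-G(\sigma\ell-rt)\big]dt\le C\eta.$$

Since $|r|/y\le10/\ell$, the left side is at least $\kappa\ell\gamma y=\kappa C_1\eta$ by (6.4). This is a contradiction for large $C_1$. If all $r'_{\alpha\mu}\ge r+\gamma$, use $\tau=+\gamma y$ and reverse the comparison of the $H$'s. ∎

### *Common directions*

**Lemma 4.** *Let $X_1,\dots,X_M$ be independent under $\rho$, and let $\rho'$ be a factor matrix with loadings $c_i$. If a unit vector $z$ satisfies $z\cdot c_i\ge\lambda>0$ for all $i\le M$, then $\lambda^2\le C\eta/\log M$.*

*Proof.* Put $\beta^2=\frac12\log M$ and $T=M^{-1}\sum_i e^{\beta X_i-\beta^2/2}$. Under $\rho$, $T$ has mean 1 and variance at most $M^{-1/2}\le\eta$. Both $e^{-T}$ and $e^{-2T}$ are mixtures, being products of decreasing $[0,1]$-valued functions of single variables. As in Lemma 2,

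$$\mathbb E'(1-e^{1-T})^2\le C\eta.$$

Under $\rho'$, condition on everything except the component $\zeta=z\cdot\varsigma$ of the factor vector. Then $\log T$ increases in $\zeta$ with slope at least $\beta\lambda$. So $|\log T|\ge\beta\lambda$ on one of the half-lines $\zeta\ge1$ and $\zeta\le-1$. It follows that $\min\{1,\beta^2\lambda^2\}\le C\eta$, which gives the result when $\eta_0$ is small. ∎

## 7. Details of the Hard Correlation Matrix

As in [vi], we use sparse sums of basis vectors. The tests of Sect. 6 say nothing about a few exceptional pairs, so we build the sums in two stages and arrange that every relation we need occurs many times.

Let $n$ be large, and let $h$ be an integer with $2\le h\le n^{1/16}$. Put

$$k=h^2,\qquad K_*=\big\lfloor k\log n/320000\big\rfloor. \tag{7.1}$$

Let $\mathcal B=\{e_{ijm}: i,j\le h,\ m\le n\}$ be the standard basis of $\mathbb R^{kn}$. From now on $e$ denotes a uniform random element of $\mathcal B$, independent of everything else. A *selection* $\omega$ picks one vector $\omega_{ij}\in\{e_{ij1},\dots,e_{ijn}\}$ for each $(i,j)$. Let $\Omega$ be the set of selections.

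### *Sparse sums in low dimension*

Let $g$ map $\mathcal B$ into the unit ball of $\mathbb R^{K_*}$, and put $L_g(\omega)=h^{-1}\sum_{i,j}g(\omega_{ij})$. Let $A_g$ be the set of $\omega$ for which some $f\ge0$ on $\mathcal B$ satisfies

$$\mathbb E_ef(e)=1,\qquad \mathbb E_ef(e)^2\le n^{1/20},\qquad \big|L_g(\omega)-h\,\mathbb E_e[f(e)g(e)]\big|\le0.1. \tag{7.2}$$

In words, the sparse sum can be imitated by a widely spread average.

**Lemma 5.** *For every such $g$, $|A_g|\ge0.9\,|\Omega|$.*

*Proof.* Take $\omega$ uniform. Let $O$ be $L_g(\omega)$ plus independent Gaussian noise of covariance $\tau^2I$, where $K_*\tau^2=1/2000$. For $a\in\mathcal B$, put $f(a)=n\,\mathbb P(a\in\omega\mid O)$. Then

$$\mathbb E_ef(e)=1,\qquad h\,\mathbb E_e[f(e)g(e)]=\mathbb E[L_g\mid O].$$

The conditional mean estimates $L_g$ at least as well as $O$ does. Its mean square error is therefore at most $1/2000$, and the last condition in (7.2) fails with probability at most $0.05$.

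Let $q$ be the density of $O$, and $q_a$ its density given $a\in\omega$. Then $f(a)=q_a(O)/q(O)$. We obtain the conditional law of $\omega$ by overwriting one entry with $a$, which moves $L_g$ by at most $2/h$. For two Gaussian densities of covariance $\tau^2I$ with centers at distance $d$, we have $\int q_1^2/q_0=\exp(d^2/\tau^2)$. Convexity of $(x,y)\mapsto x^2/y$ gives

$$\mathbb Ef(a)^2=\int q_a^2/q\le\exp\big(4/k\tau^2\big)=\exp(8000K_*/k)\le n^{1/40}.$$

So the middle condition in (7.2) fails with probability at most $n^{-1/40}\le0.05$. ∎

### *The matrix*

Fix a $1/(20h)$-net of the unit ball of $\mathbb R^{K_*}$, lying in the ball and having at most $(60h)^{K_*}$ points. There are at most $\exp(n^2)$ maps $g$ from $\mathcal B$ to this net. Let $\mathcal A$ consist of the corresponding sets $A_g$, together with all subsets of $\Omega$ obtained by prescribing one or two entries.

Take a prime $Q\in[n^9,2n^9]$ and a table of selections $\omega^x$, $x\in\mathbb F_Q$. For $(s,t)$ uniform in $\mathbb F_Q^2$, define a random selection $\xi$ by

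$$\xi_{ij}=\omega^{\,s+jt}_{ij}.$$

For any table, the columns $(\xi_{ij})_{i\le h}$ are *pairwise independent*, since the indices $s+jt$ are. We choose the table so that

$$\big|\mathbb P(\xi\in A)-|A|/|\Omega|\big|\le n^{-3}\qquad\text{for all }A\in\mathcal A. \tag{7.3}$$

A uniformly random table will do. For fixed $t$, the $Q$ selections obtained by varying $s$ are then independent and uniform. By Hoeffding's inequality, the frequency of a given $A$ is off by more than $n^{-3}$ with probability at most $2\exp(-2n^3)$. A union bound over $t$ and $A$ gives (7.3). We now fix the table.

Define the unit vectors

$$u_j=h^{-1/2}\sum_i\xi_{ij},\qquad w=-h^{-1/2}\sum_ju_j,\qquad v=(e+w)/\sqrt2\quad\text{when }e\perp w. \tag{7.4}$$

Let $\mathcal V$ consist of $\mathcal B$ and all possible values of these vectors. Then $|\mathcal V|\le n^{20}$. The *hard matrix* $\rho$ is the Gram matrix of $\mathcal V$.

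**Proposition 6.** *Let $c$ map $\mathcal V$ into the unit ball of $\mathbb R^K$, and put $L=h^{-1}\sum_{i,j}c(\xi_{ij})$. Suppose that*

$$\mathbb P\Big(c(w)\cdot c(e)<-\frac1{10h}\Big)\le n^{-1/3}, \tag{7.5}$$

$$\mathbb P\big(c(w)\cdot L\le-\tfrac12\big)\ge\tfrac12. \tag{7.6}$$

*Then $K>k\log n/320000$.*

*Proof.* Otherwise we may take $K=K_*$, by adding zero coordinates. Round $c$ on $\mathcal B$ to a map $g$ into the net. By Lemma 5 and (7.3), $\xi\in A_g$ with probability at least $0.89$. With probability at least $0.9$, the event in (7.5) has conditional probability at most $10n^{-1/3}$ given $\xi$. So some value of $\xi$ has both properties and also satisfies $c(w)\cdot L\le-\frac12$.

Take $f$ from (7.2) for this value. Undoing the rounding gives $|L-h\,\mathbb E_e[f(e)c(e)]|\le0.2$. By Cauchy–Schwarz on the exceptional values of $e$,

$$h\,\mathbb E_e\big[f(e)\,c(w)\cdot c(e)\big]\ge-0.1-h\big(10\,n^{1/20-1/3}\big)^{1/2}\ge-0.15.$$

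Thus $c(w)\cdot L\ge-0.35$, a contradiction. ∎

## 8. The Lower Bound for Student-t Integrals

Let $n^{-1/20}\le\eta\le1/(40\pi)$, and take $h=\lfloor1/(20\pi\eta)\rfloor$. Suppose that a $K$-factor matrix with loadings $c(\cdot)$ satisfies $D_\nu(\rho,\rho_f)\le\eta$.

For every $\nu$, the bivariate integral with both limits zero equals $\frac14+\arcsin(\rho_{ij})/2\pi$. So all correlations are reproduced to within $2\pi\eta\le1/(10h)$. Since $e\perp w$ except with probability $1/n$, condition (7.5) holds. Since $w\cdot\xi_{ij}=-1/h$, we always have $c(w)\cdot L\le-0.9$. Proposition 6 gives

$$K>\kappa\log n/\eta^2. \tag{8.1}$$

Given $N$ and $K\le N^{1/250}$, take $n=\lfloor N^{1/20}\rfloor$ and add independent variables to reach dimension $N$. Put

$$\eta=\min\big\{1/(40\pi),\ \sqrt{\kappa\log n/K}\big\},$$

with $\kappa$ as in (8.1). This is at least $n^{-1/20}$ for large $N$. By (8.1), no $K$-factor matrix is within $\eta$ of $\rho$. By continuity, none is within $\eta/2$ of the positive-definite matrix $(1-t)\rho+tI$ when $t>0$ is small enough. This proves Theorem 2. ∎

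## 9. The Lower Bound for Gaussian Integrals

Let $\epsilon$ be a small absolute constant. The constants $C$ below do not depend on it. Let $n^{-1/20}\le\eta\le\min\{\eta_0,\epsilon\}$, and set

$$\delta=\eta/\log n,\qquad h=\lfloor\epsilon/\delta\rfloor,\qquad M=\lfloor n^{1/8}\rfloor. \tag{9.1}$$

For large $n$, condition (6.1) holds, $\ell^2\le h\le n^{1/16}$, and $n^{-1/2}\le\delta$. Suppose that a $K$-factor matrix with loadings $c(\cdot)$ satisfies $D(\rho,\rho_f)\le\eta$. We verify the two conditions of Proposition 6.

### *Finding stars*

Consider any one of the random pairs

$$(p,p')=(\xi_{ij},u_j),\quad(u_j,w),\quad(e,v),\quad(w,v).$$

For the last two we condition on $e\perp w$. The inner product $r=p\cdot p'$ equals $h^{-1/2}$, $-h^{-1/2}$, $2^{-1/2}$ and $2^{-1/2}$ respectively. The vectors $p$ and $p'-rp$ have disjoint supports, each of size at most $k$.

By (7.3) and pairwise independence, any given coordinate lies in the support of $p$ with probability at most $3/n$. Given $p$, it lies in the support of $p'-rp$ with probability at most $3/n$.

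Suppose that some property of the pair has probability at least $n^{-1/2}$. Then we can find $M$ stars as in (6.3) in which every center–leaf pair has that property. Indeed, the values of $p$ for which the conditional probability is at least $\frac12n^{-1/2}$ have total probability at least $\frac12n^{-1/2}$. Choose centers among them, and leaves for each center, one at a time, avoiding all coordinates already used. At most $kM(M+1)\le2n^{3/8}$ coordinates are used. They are hit with probability at most $6n^{-5/8}<\frac12n^{-1/2}$, so a choice is always available.

Lemma 3 now shows that each of the following inequalities fails with probability at most $n^{-1/2}$:

$$c(\xi_{ij})\cdot c(u_j)\ge h^{-1/2}-C\sqrt\delta,\qquad -c(u_j)\cdot c(w)\ge h^{-1/2}-C\sqrt\delta, \tag{9.2}$$

$$c(e)\cdot c(v)\ge2^{-1/2}-C\delta,\qquad c(w)\cdot c(v)\ge2^{-1/2}-C\delta. \tag{9.3}$$

In (9.2) we used $\eta/\sqrt{\log n}\le\sqrt\delta$.

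The same greedy choice, without leaves, combines with Lemma 4. For any unit vector $z$, it gives $\mathbb P(z\cdot c(p)\ge C\sqrt\delta)\le n^{-1/2}$. Taking $z$ along the mean, we get

$$|\mathbb E\,c(p)|\le C\sqrt\delta\qquad\text{for }p=e,\ \xi_{ij},\ u_j,\ w. \tag{9.4}$$

### *The midpoints*

When (9.3) holds, $|c(e)+c(w)|\ge\sqrt2-C\delta$, because $|c(v)|\le1$. Squaring gives

$$c(w)\cdot c(e)\ge-C\delta,\quad\text{except with probability }3n^{-1/2}. \tag{9.5}$$

The exception includes the event that $e$ is not orthogonal to $w$. Since $h\delta\le\epsilon$, this proves (7.5) for small $\epsilon$.

### *The loadings are nearly linear*

A tilde denotes subtraction of the mean. Put

$$R_j=\tilde c(u_j)-h^{-1/2}\sum_i\tilde c(\xi_{ij}),\qquad R=\tilde c(w)+h^{-1/2}\sum_j\tilde c(u_j).$$

By (7.3), the joint law of two entries of $\xi$ is within $1/n$ of a product law in total variation. Together with pairwise independence of the columns, this gives

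$$\mathbb E\Big|h^{-1/2}\sum_i\tilde c(\xi_{ij})\Big|^2\le1+\frac{Ch}n,\qquad \mathbb E\Big|h^{-1/2}\sum_j\tilde c(u_j)\Big|^2\le1.$$

By (9.2) and (9.4),

$$\mathbb E\,\tilde c(u_j)\cdot h^{-1/2}\sum_i\tilde c(\xi_{ij})\ge1-C\sqrt\epsilon,\qquad -\mathbb E\,\tilde c(w)\cdot h^{-1/2}\sum_j\tilde c(u_j)\ge1-C\sqrt\epsilon. \tag{9.6}$$

Expanding the squares, we find that $\mathbb E|R_j|^2$ and $\mathbb E|R|^2$ are at most $C\sqrt\epsilon$.

Each $R_j$ is a centered function of column $j$, so the $R_j$ are orthogonal in mean square. We also have the identity $\tilde c(w)+\tilde L=R-h^{-1/2}\sum_jR_j$. Using (9.4) once more, we obtain

$$\mathbb E|c(w)+\tilde L|^2\le C\sqrt\epsilon.$$

The second inequality in (9.6) and Cauchy–Schwarz give $\mathbb E|c(w)|^2\ge1-C\sqrt\epsilon$. For small $\epsilon$ it follows that, with probability at least $\frac34$, both $|c(w)|\ge0.9$ and $|c(w)+\tilde L|\le0.1$. On that event

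$$c(w)\cdot\tilde L\le-0.7. \tag{9.7}$$

It remains to restore the mean of $L$. By (7.3), $\mathbb EL=h\,\mathbb Ec(e)+O(h/n)$. Put $q=c(w)\cdot\mathbb Ec(e)$. By (9.4), $\mathbb Eq\le C\delta$. By (9.5) and Jensen's inequality, the negative part of $q$ has mean at most $C\delta$. Hence so does its positive part, and

$$\mathbb P(hq>0.1)\le C\epsilon\le\tfrac14.$$

Combining this with (9.7) proves (7.6).

Proposition 6 now gives

$$K>\kappa h^2\log n\ge\kappa\,\frac{\log^3n}{\eta^2}, \tag{9.8}$$

where the fixed number $\epsilon$ has been absorbed into $\kappa$. We finish exactly as in Sect. 8, with $n=\lfloor N^{1/20}\rfloor$ and $\eta=\min\{\eta_0,\epsilon,\sqrt{\kappa\log^3n/K}\}$. This proves Theorem 1. ∎

## 10. Logical Flow Chart, Scope of the Results

The following steps give a starting point with absolute error at most $\eta$ for all upper limits.

1. Factor the correlation matrix as $\rho_{ij}=v_i\cdot v_j$.
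2. Take $K=\lceil C\log^3N/\eta^2\rceil$ in the Gaussian case, or $K=\lceil C\min\{\nu,\log N\}^2\log N/\eta^2\rceil$ in the Student-t case. If $K\ge N$, keep $\rho$ itself.
3. Draw $G$ and form the loadings (5.1).
4. Check (5.2) for every pair, and draw again if it fails. On average at most two draws are needed. This check certifies the error without evaluating any integral.
5. Shrink the loadings slightly and use (2.3), together with (3.1) in the Student-t case.

The theorems give worst-case orders, and the constants from our proofs are far too large for numerical work. They concern the starting integral only, and do not restrict what higher-order corrections can achieve. The hard matrices are nearly singular, and we do not know whether a fixed eigenvalue cutoff, of the kind proposed in [ii, Sect. 13], lowers the exponent 3. We have also not determined the sharp dependence on $\nu$ in Theorem 2.
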